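# Covariance Matrix Adaptation Minimizes Quasi-Convex Functions in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution strategies with covariance adaptation, such as CMA-ES and xNES, are a standard way to minimize a function whose values can only be compared. Since they see nothing but sublevel sets, their natural notion of convexity is quasi-convexity. Existing guarantees, however, largely concern quadratic objectives or restrict the conditioning of the covariance. We show that rank-$\mu$ CMA-ES and xNES, with suitable constant learning rates, minimize every quasi-convex function without plateaus in polynomial time. A sublevel set containing a ball of radius $r$ within distance $R$ is reached after $\mathrm{poly}(d,\log(R/r))$ evaluations. No continuity, growth or boundedness is assumed. The result holds for equal recombination weights at every fixed selection ratio. A population of constant size suffices when at least half is selected, and one of polynomial size suffices otherwise. For weights that contract on linear functions, $\widetilde{\mathrm O}(d^3\log^2(R/r))$ generations are enough. For arbitrary weights whose top $\mathrm O(\log d)$ entries agree, we obtain a quasi-polynomial bound.

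## 1 Introduction

Evolution strategies (ES) minimize a function $f:\mathbb R^d\to\mathbb R$ by sampling from a Gaussian, ranking the samples, and moving the Gaussian toward the better ones. The most successful variants adapt the full covariance matrix. These include CMA-ES (Hansen & Ostermeier, 2001; Hansen et al., 2003) and xNES (Glasmachers et al., 2010; Wierstra et al., 2014), which are widely used for policy search and hyperparameter tuning. Their common core is a natural-gradient step on the Gaussian family, known as information-geometric optimization (IGO; Ollivier et al., 2017).

These methods use only ranks, so they depend on $f$ only through its sublevel sets. This raises a basic question: *are convex sublevel sets enough for covariance adaptation to be efficient?* Functions with convex sublevel sets are called quasi-convex. In general, no increasing transformation makes them convex (de Finetti, 1949), so the question does not reduce to the convex case.

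Existing theory covers much smaller classes. Akimoto et al. (2022) prove linear convergence of the $(1+1)$-ES on a class containing the smooth strongly convex functions, but require the covariance to have bounded condition number. Unrestricted rank-based adaptation has mainly been studied on quadratics and their increasing transformations (Akimoto, 2012; Kimura & Akimoto, 2026). On this class, Gissler (2024) proves asymptotic linear convergence of CMA-ES. Other guarantees change the update, for instance by estimating curvature from function values (Ye & Zhang, 2019; Glasmachers & Krause, 2022) or by treating ES as entropy-regularized smoothing (arXiv:2612.39859).

In this work, we answer the question affirmatively for the rank-$\mu$ and xNES updates. Table 1 lists the results. They are organized by a coefficient $\chi$ of the weights, which measures whether the Gaussian contracts or expands on a linear function. To our knowledge, they are the first polynomial bounds for these algorithms on quasi-convex objectives.

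**Table 1. Guarantees for quasi-convex objectives.**

| Weights | Example: best $\mu$ of $\lambda$, equally weighted | Evaluations | Reference |
|---|---|---|---|
| $\chi<0$ | $\mu=2$, $\lambda=3$ | $\widetilde{\mathrm O}(\lambda d^3\Lambda^2/\chi^4)$ | Theorem 1 |
| $\chi\le0$, top $100$ equal | $\mu=\lambda/2\ge100$ | $(\lambda d\Lambda/s)^{\mathrm O(1)}$ | Theorem 2 |
| Equal weights | any ratio, $\lambda=\mathrm{poly}(d\Lambda/s)$ | $(2d\Lambda/s)^{\mathrm O(1)}$ | Theorem 3 |
| Top $C\log(2d)$ equal | $\mu\ge C\log(2d)$ | $(\lambda d\Lambda/s)^{\mathrm O(\log 2d)}$ | Theorem 4 |

*Note:* $\Lambda=\log(\mathrm eR/r)$. The coefficients $s$ and $\chi$ are defined in Section 2.2. For equal weights at a fixed ratio, $s$ is bounded below by a constant.

The main difficulty is that, when $\chi\ge0$, the natural potential need not decrease in any given generation. We therefore analyze whole stretches of the trajectory, with reference points chosen in hindsight.

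## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $B(x,\varrho)$ for a closed ball. The standard Gaussian measure is $\gamma$, and $Z\sim\gamma$. In one dimension, its density and distribution function are $\varphi$ and $\Phi$, and $\mathcal I=\varphi\circ\Phi^{-1}$. For a state $\theta=(m,\Sigma)$, we set $P_\theta=\mathrm{Normal}(m,\Sigma)$. The *standardized coordinates* of $x$ are $y=\Sigma^{-1/2}(x-m)$. The letters $C$ and $c$ denote positive absolute constants, and $C$ may change between occurrences.

### 2.1 Rank-Based Covariance Adaptation

Fix a population size $\lambda\ge2$ and weights
$$1/\lambda\ge w_1\ge\dots\ge w_\lambda\ge-1/\lambda,\qquad w_1>w_\lambda .$$
The bound $1/\lambda$ is a normalization, since a common factor can be moved into the learning rates.

Each generation draws independent $z_1,\dots,z_\lambda\sim\gamma$ and sorts the points $x_i=m+\Sigma^{1/2}z_i$ by increasing value of $f$, breaking ties by index. From the sorted samples it forms
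$$\widehat b=\sum_i w_iz_{(i)},\qquad \widehat G=\sum_i w_i\big(z_{(i)}z_{(i)}^\top-\mathrm I\big).$$
With learning rates $\eta_m$ and $\eta_c$, the update is
$$m^+=m+\eta_m\Sigma^{1/2}\widehat b,\qquad
\Sigma^+=\begin{cases}\Sigma^{1/2}(\mathrm I+\eta_c\widehat G)\Sigma^{1/2}&\text{(rank-$\mu$ CMA-ES)},\\ \Sigma^{1/2}\exp(\eta_c\widehat G)\Sigma^{1/2}&\text{(xNES)}.\end{cases}$$
All results hold for both updates. We write $\beta=\eta_m/\eta_c$. If $\Sigma$ ceases to be positive definite, the run stops.

### 2.2 Selection Coefficients

A sample at quantile $u$ receives expected weight $W(u)/\lambda$, where
$$W(u)=\lambda\,\mathbb E\,w_{1+\mathrm{Bin}(\lambda-1,u)} .$$
This is a decreasing polynomial with $|W|\le1$. Thus $\omega=-W'$ is nonnegative and $\int_0^1\omega\le2$. Define
$$s=\int_0^1\omega(u)\,\mathcal I(u)\,\mathrm du\in(0,1],\qquad \chi=-\int_0^1\omega(u)\,\Phi^{-1}(u)\,\mathcal I(u)\,\mathrm du .$$
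On a nonconstant linear function, $s=|\mathbb E\widehat b|$ and $\chi=\mathbb E\operatorname{tr}\widehat G$.

Let $\nu$ be the number of weights equal to $w_1$. For $p\in(0,1)$,
$$\varepsilon_p\triangleq W(0)-W(p)\le2\,\mathbb P\big(\mathrm{Bin}(\lambda-1,p)\ge\nu\big)\le2(\lambda p)^\nu. \tag{1}$$

*Equal weights* means that $w_i=1/\lambda$ for $i\le\mu$ and $w_i=0$ otherwise. Then $\nu=\mu$, and $\omega$ is the $\mathrm{Beta}(\mu,\lambda-\mu)$ density. Hence $s\gtrsim\mu(\lambda-\mu)/\lambda^2$. Comparing $\omega(u)$ with $\omega(1-u)$ shows that $\chi$ has the sign of $\lambda-2\mu$.

## 3 Theoretical Analysis

### 3.1 Theoretical Setup

Fix a target set $K_*=\{f\le v_*\}$. A run *succeeds* once it samples a point of $K_*$.

**Assumption 1.** The function $f$ is Borel, and all its sublevel sets are convex. For each $v>v_*$, the set $\{f=v\}$ has Lebesgue measure zero. There is a ball $B(x_*,r)\subseteq K_*\cap B(m_0,R)$, and the algorithm starts at $\theta_0=(m_0,R^2\mathrm I)$.

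Plateaus must be excluded, since otherwise $f$ could be constant outside a hidden ball. For an $\ell$-Lipschitz convex function and accuracy $\epsilon$, one can take $r=\epsilon/\ell$. A convex constraint $g\le0$ is covered by ranking infeasible points last, in order of $g$.

Assumption 1 is in force throughout. We write
$$\Lambda=\log(\mathrm eR/r),\qquad L=2d\log(\beta R/r),\qquad M=\sqrt{\beta L}.$$
In the analysis, we translate and rescale so that $m_0=0$ and $R=1$.

### 3.2 Main Results

We start with contracting weights.

**Theorem 1 (Contracting weights).** *Suppose that $\chi<0$ and $\beta\ge6$. Suppose also that, for a sufficiently small $c$,*
$$\sqrt{L/\beta}\le\frac{c|\chi|}{\log(\beta\lambda)},\qquad \eta_m\le\frac cd\sqrt{L/\beta}.$$
*Then the run succeeds within $\lceil24L/(|\chi|\eta_c)\rceil$ generations with probability at least $9/10$.*

*Proof.* See Appendix B.1.

The smallest admissible $\beta$ and the largest admissible $\eta_m$ give $\widetilde{\mathrm O}(d^3\Lambda^2/\chi^4)$ generations. Here $\widetilde{\mathrm O}$ hides powers of $\log(\lambda d\Lambda/|\chi|)$.

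The usual selection ratios are $1/2$ or less, and these have $\chi\ge0$. The next three theorems cover them. In each, the learning rates are constant and depend only on $d$, $w$ and $R/r$. Their values are given in the proof.

**Theorem 2 (Non-expanding weights).** *If $\chi\le0$ and $\nu\ge100$, there are learning rates for which the run succeeds within $(\lambda d\Lambda/s)^C$ evaluations with probability at least $9/10$.*

**Theorem 3 (Every selection ratio).** *For equal weights with $\lambda\ge(2d\Lambda/s)^C$, there are learning rates for which the run succeeds within $\lambda^C$ evaluations with probability at least $9/10$.*

**Theorem 4 (General weights).** *If $\nu\ge C\log(2d)$, there are learning rates for which the run succeeds within $(\lambda d\Lambda/s)^{C\log(2d)}$ evaluations with probability at least $9/10$.*

*Proof.* All three are proved in Appendix B.5.

Independent restarts reduce the failure probability to $\delta$ at the cost of a factor $\mathrm O(\log(1/\delta))$.

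Polynomial derivative-free methods based on cutting planes are classical for convex functions (Nemirovski & Yudin, 1983; Protasov, 1996), and Lee & Valiant (2016) give one for star-convex functions. Our theorems do not improve the oracle complexity of optimization. They show that the existing ES updates have a guarantee of the same geometric kind as the ellipsoid method.

### 3.3 Proof Sketch

**One convex set.** For a closed convex set $K$, define
$$b_K=\mathbb E[Z\mathbf 1_K(Z)],\qquad G_K=\mathbb E[(ZZ^\top-\mathrm I)\mathbf 1_K(Z)],\qquad D_K(y)=\langle b_K,y\rangle-\operatorname{tr}G_K .$$

**Lemma 5.** *Let $\gamma(K)=u\in(0,1)$ and $a=b_K/u$.*

*(a) $B(a,u)\subseteq K$ and $|a|\le\sqrt{2\log(1/u)}$.*

*(b) If $B(y,\varrho)\subseteq K$ with $\varrho\ge0$, then $D_K(y)\ge\varrho\,\mathcal I(u)$.*

*(c) For $y,y'\in K$ and $t>0$,*
$$|G_K(y-y')|\le t\big(D_K(y)+D_K(y')\big)+4\mathrm e^{-t^2/16}|y-y'|.$$

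*(d) $\operatorname{tr}G_K\le-\Phi^{-1}(u)\,\mathcal I(u)$.*

*Proof.* See Appendix A.2.

Part (d) is the infinitesimal form of a known dilation inequality (Landau & Shepp, 1970; Sudakov & Tsirelson, 1974). In part (c), $D_K$ plays the role of a Bregman divergence. Controlling a covariance term through Gaussian integration by parts is a technique from variational inference (Diao et al., 2023). Kim et al. (2026) charge that term to a Bregman divergence, which the contraction then absorbs. Both works treat smooth strongly convex potentials.

**The expected update.** Let $\bar b=\mathbb E\widehat b$ and $\bar G=\mathbb E\widehat G$. Fix $p\in(0,1)$ and a state with $P_\theta(K_*)<p$. For $u\in[p,1)$, let $K^u$ be the closure of the sublevel set of probability $u$, in standardized coordinates. Set
$$b=\int_p^1\omega(u)\,b_{K^u}\,\mathrm du,\qquad G=\int_p^1\omega(u)\,G_{K^u}\,\mathrm du,\qquad D(y)=\langle b,y\rangle-\operatorname{tr}G .$$

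**Lemma 6.** *Let $\beta\ge6$ and $t=6\sqrt{\log(\beta/p)}$.*

*(a) $|b|\le1$, $\|G\|_{\mathrm F}\le\sqrt2$, $|\bar b-b|\le\varepsilon_p$ and $\|\bar G-G\|_{\mathrm F}\le\sqrt2\,\varepsilon_p$.*

*(b) $D\ge0$ on $K^p$. If $B(y,\varrho)\subseteq K^p$, then $D(y)\ge\varrho(s-\varepsilon_p)$.*

*(c) For $y,y'\in K^p$, we have $|G(y-y')|\le t(D(y)+D(y'))+|y-y'|/\beta$. If also $|y|\le\beta$, then $|Gy|\le t(D(y)+|\operatorname{tr}G|+t)$.*

*(d) $\operatorname{tr}G\le\chi+\varepsilon_p$.*

*Proof.* See Appendix A.3.

By (b) and (c), the potential $|y|^2/(2\beta)+\log\det\Sigma$ of a target point is nearly non-increasing when $\beta$ is large. The target therefore stays within $\mathrm O(M)$ standard deviations, which bounds $\det\Sigma$ from below. Such a containment invariant underlies the ellipsoid method, and Lattimore & György (2023) use one for Gaussian search in convex bandits. If $\chi<0$, part (d) forces $\det\Sigma$ to shrink, and Theorem 1 follows.

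**Approximate flows.** For $\chi\ge0$, this argument gives no progress. The sublevel sets may look like half-spaces whose boundaries all pass next to a tiny target, as for the ratio $x_1/x_2$. Then $D\approx0$ on the target and $\operatorname{tr}G\approx\chi$.

To argue over long stretches, we pass to continuous time. Define
$$F(\theta)=\big(\beta\Sigma^{1/2}\bar b,\ \Sigma^{1/2}\bar G\Sigma^{1/2}\big),\qquad \|(v,A)\|_\theta=|\Sigma^{-1/2}v|+\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_{\mathrm F}.$$
An *approximate flow* is a continuous, piecewise affine path $(\theta_\tau)_{0\le\tau\le T}$ from $\theta_0$ whose right derivative satisfies $\|\dot\theta_\tau-F(\theta_\tau)\|_{\theta_\tau}\le1/\beta$. It *misses* if $P_{\theta_\tau}(K_*)<p$ for all $\tau$.

**Assumption 2.** $T\ge1$, $\beta\ge6$, $\varepsilon_p\le\beta^{-2}$ and $\sqrt\beta\ge C_0L^3T/(ps)$, for a sufficiently large absolute constant $C_0$.

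**Lemma 7 (Tracking).** *Let Assumption 2 hold with integers $T$ and $\beta$, and let $\eta_c=(\beta\lambda)^{-23}$. If no approximate flow on $[0,T]$ misses, then the run succeeds within $T/\eta_c$ generations with probability at least $9/10$.*

*Proof.* See Appendix A.4.

Now fix a flow that misses. We use the following notation, in the original coordinates:

- $K_\tau$ is the set $K^p$ at time $\tau$. These sets contain $K_*$ and are totally ordered by inclusion.
- $a_\tau$ is the $P_{\theta_\tau}$-centroid of $K_\tau$.
- $D_\tau(x)$ is $D$ at the standardized coordinates of $x$. It is affine in $x$.
- $|v|_\tau=|\Sigma_\tau^{-1/2}v|$ and $h_\tau=\log\det\Sigma_\tau$.

**Lemma 8 (Confinement).** *Under Assumption 2, $-L\le h_\tau\le1$ on $[0,T]$. Suppose that $x\in K_\tau$ for all $\tau$ in an interval $J$, and that $|x-m_\tau|_\tau\le M$ at some time in $J$. Then $|x-m_\tau|_\tau\le8M$ throughout $J$, and $\int_JD_\tau(x)\,\mathrm d\tau\le70L$.*

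*Proof.* See Appendix B.2.

Lemma 8 also works backward in time. A point found late in the run can thus serve as a reference for the earlier part, even when the sublevel sets are unbounded.

Call an interval $[\tau_0,\tau']$ a *stall* if $K_{\tau_0}\subseteq K_\tau$ for all $\tau$ in it. During a stall, the $p$-quantile of $f$ never improves on its starting value.

**Lemma 9 (Stalls are frequent).** *Under Assumption 2, let $N_0=4000\,dL^2/(ps)$. Every closed subinterval of $[0,T]$ of length $\Delta\ge2N_0$ contains a stall of length at least $\Delta/(2N_0)$.*

*Proof.* See Appendix B.3.

It remains to limit the stalls. Each stall of unit length reduces $\det\Sigma$, and for $\chi\le0$ this loss cannot be recovered. For equal weights and a large population, stalls do not occur. For general weights, a long stall contains a subinterval on which the number of directions where $\Sigma$ still varies is halved.

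**Proposition 10.** *Under Assumption 2, an approximate flow that misses satisfies the following.*

*(a) If $\chi\le0$, then $T\le CdL^3/(ps)^2$.*

*(b) For equal weights with $\lambda\ge\beta^{10}$ and $p=\mu/\lambda-\beta^{-4}$, we have $T<2N_0$.*

*(c) For all weights, $T\le(L/(ps))^{C\log(2d)}$.*

*Proof.* See Appendix B.4.

## 4 Discussions

We have shown that convex sublevel sets are enough for rank-based covariance adaptation to run in polynomial time. Apart from the dimension, the objective enters the bounds only through $\log(R/r)$.

The results have three limitations. First, they concern the rank-$\mu$ and xNES updates, without the evolution paths and separate step-size rule of the full CMA-ES. Second, the learning rates are smaller than the defaults and depend on the target accuracy. The exponents in Theorems 2–4 are very large, so only Theorem 1 should be read as a quantitative bound.

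Third, the default logarithmic weights are covered only after their top $\mathrm O(\log d)$ entries are made equal, and then only by Theorem 4. We do not know whether they admit a polynomial bound on all quasi-convex functions. The obstacle is that an update mixing many quantiles can improve some of them while worsening others.

## A Auxiliary Results

### A.1 Standard Facts

For a closed convex set $K$ with $0<\gamma(K)<1$, let $\sigma_K$ be surface measure on $\partial K$ weighted by the Gaussian density. Let $n$ be the outer unit normal. We use two classical inequalities.

- *Gaussian isoperimetry* (Sudakov & Tsirelson, 1974; Borell, 1975): $\sigma_K(\partial K)\ge\mathcal I(\gamma(K))$.
- *Ehrhard's inequality for translates* (Ehrhard, 1983): the function $x\mapsto\Phi^{-1}(\gamma(K-x))$ is concave.

We also use three elementary facts.

**(F1)** A nonnegative random variable with density at most $1/\alpha$ has mean at least $\alpha/2$.

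**(F2)** For $g\in L^2(\gamma)$, Cauchy–Schwarz gives $|\mathbb E[g(Z)Z]|\le\|g\|_{L^2}$ and $\|\mathbb E[g(Z)(ZZ^\top-\mathrm I)]\|_{\mathrm F}\le\sqrt2\,\|g\|_{L^2}$.

**(F3)** Consider the generations whose conditional probability of success is at least $\alpha$. The probability that $k$ of them pass without success is at most $\mathrm e^{-k\alpha}$.

### A.2 Gaussian Moments of a Convex Set (Proof of Lemma 5)

(a) Let $e$ be a unit vector with $\alpha=\sup_K\langle e,\cdot\rangle<\infty$. Given $Z\in K$, the variable $\alpha-\langle e,Z\rangle$ is nonnegative with density at most $1/(u\sqrt{2\pi})$. By (F1), $\alpha-\langle e,a\rangle\ge u$. Hence $B(a,u)\subseteq K$. For the bound on $|a|$, Jensen's inequality gives
$$\mathrm e^{|a|^2}\le\mathbb E[\mathrm e^{\langle a,Z\rangle}\mid Z\in K]\le\mathrm e^{|a|^2/2}/u .$$

(b) By the divergence theorem,
$$b_K=-\int n\,\mathrm d\sigma_K,\qquad G_K=-\int zn^\top\mathrm d\sigma_K,\qquad D_K(y)=\int\langle n,z-y\rangle\,\mathrm d\sigma_K. \tag{2}$$
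If $B(y,\varrho)\subseteq K$, convexity gives $\langle n,z-y\rangle\ge\varrho$ on $\partial K$. Now apply isoperimetry.

(c) Put $v=y-y'\ne0$ and fix a unit vector $e$. By (2),
$$|\langle e,G_Kv\rangle|\le\int|\langle e,z\rangle|\,|\langle n,v\rangle|\,\mathrm d\sigma_K .$$
The number $\langle n,v\rangle$ is the difference of the nonnegative numbers $\langle n,z-y'\rangle$ and $\langle n,z-y\rangle$. So the region $|\langle e,z\rangle|\le t$ contributes at most $t(D_K(y)+D_K(y'))$.

On the remaining region, $|\langle e,z\rangle|\le2\mathrm e^{-t^2/16}\mathrm e^{\langle e,z\rangle^2/8}$. Write $z=z_\perp+\xi v/|v|$ with $z_\perp\perp v$. Then $\langle e,z\rangle^2\le2\langle e,z_\perp\rangle^2+2\xi^2$. Almost every line parallel to $v$ meets $\partial K$ at most twice. Projecting along $v$ therefore gives
$$\int\mathrm e^{\langle e,z\rangle^2/8}|\langle n,v\rangle|\,\mathrm d\sigma_K\le2|v|\;\mathbb E\,\mathrm e^{\langle e,Z_\perp\rangle^2/4}\;\sup_\xi\mathrm e^{\xi^2/4}\varphi(\xi)\le2|v| .$$

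(d) Let $\alpha=\Phi^{-1}(u)$. Suppose first that $\alpha\ge0$. Every supporting half-space of $K$ has measure at least $u$, so $\langle n,z\rangle\ge\alpha$ on $\partial K$. Equation (2) and isoperimetry give $-\operatorname{tr}G_K\ge\alpha\,\mathcal I(u)$.

Suppose now that $\alpha<0$, and write $\gamma(K-x)=\Phi(g(x))$. Differentiating at $x=0$ gives
$$b_K=\mathcal I(u)\nabla g,\qquad G_K=\mathcal I(u)\big(\nabla^2g-\alpha\nabla g\nabla g^\top\big).$$
Ehrhard's inequality gives $\nabla^2g\preceq0$. Half-spaces maximize $|b_K|$ among sets of measure $u$, so $|\nabla g|\le1$. Taking the trace proves the claim. ∎

### A.3 The Expected Update (Proof of Lemma 6)

Let $\Gamma(v)=P_\theta(f\le v)$. It is continuous on $[v_*,\infty)$, and $\Gamma(v_*)<p$. So for $u\in[p,1)$, the set $\{\Gamma\circ f\le u\}$ is a sublevel set of probability $u$. Up to a null set, it is $K^u$.

(a) Define $\mathcal W(z)=\sum_j\mathbb E[w_{\operatorname{rank}(j)}\mid z_j=z]$. Then $\bar b=\mathbb E[\mathcal W(Z)Z]$ and $\bar G=\mathbb E[\mathcal W(Z)(ZZ^\top-\mathrm I)]$. The same formulas give $b$ and $G$ when $\mathcal W$ is replaced by
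$$\mathcal W_p=W\big(\max\{\Gamma\circ f,p\}\big)=W(1)+\int_p^1\omega(u)\mathbf 1_{K^u}\,\mathrm du\quad\text{a.e.}$$

Outside $K^p$, ties have probability zero, so $\mathcal W=\mathcal W_p$. Almost every sample in $K^p$ can be outranked only by other samples in $K^p$, so $W(p)\le\mathcal W\le W(0)$ there. Thus $|\mathcal W-\mathcal W_p|\le\varepsilon_p$ almost everywhere, and $|\mathcal W_p|\le1$. Apply (F2).

(b), (d) Integrate Lemma 5(b) and 5(d) against $\omega$ over $[p,1)$. The omitted interval has $\omega$-mass $\varepsilon_p$, and both $\mathcal I$ and $|\Phi^{-1}|\,\mathcal I$ are at most $1$.

(c) For the first claim, integrate Lemma 5(c) and use $8\mathrm e^{-t^2/16}\le1/\beta$. For the second, let $y'=a$ be the centroid of $K^p$. Then $|a|\le t/4$ and $D(a)\le t/4+|\operatorname{tr}G|$. Hence
$$|Gy|\le t\big(D(y)+t/4+|\operatorname{tr}G|\big)+(1+t/4)+t/2 .$$
Since $t\ge6$, the claim follows. ∎

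### A.4 From Generations to Flows (Proof of Lemma 7)

Let $H=\beta\lambda$. By Assumption 2, $\beta$ is large and $d,T,1/p\le\beta$.

**Regularity of $F$.** We have $F(\theta)=\mathbb E_\theta\widehat F$, where
$$\widehat F=\Big(\beta\sum_iw_i(x_{(i)}-m),\ \sum_iw_i\big((x_{(i)}-m)(x_{(i)}-m)^\top-\Sigma\big)\Big).$$
The ranking depends only on the points $x_i$, and $\mathbb E\|\widehat F\|_\theta^2\le C\beta^2d^2$.

Suppose $\|\theta'-\theta\|_\theta=\delta\le1/2$. Along the segment from $\theta$ to $\theta'$, the local norms agree up to constant factors. Differentiate $\mathbb E\widehat F$ along this segment. The derivative of $\widehat F$ has mean norm at most $C\beta d\delta$. The score of the $\lambda$ samples has second moment at most $C\lambda\delta^2$. By Cauchy–Schwarz,
$$\|F(\theta')-F(\theta)\|_\theta\le C\beta d\sqrt\lambda\,\delta\le CH^2\delta. \tag{3}$$
The score bound for one sample also gives $\mathrm{TV}(P_\theta,P_{\theta'})\le C\delta$.

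**Blocks.** Split the $T/\eta_c$ generations into at most $H^7$ blocks of $n=H^{17}$ generations. Within a block, use the norm of its first state $\theta$.

Except with probability $H^{25}2^{d/2}\mathrm e^{-H^2/4}$, all samples satisfy $|z_i|\le H$. On this event, $\widehat F=\mathrm O(H^2)$ and each increment equals $\eta_c\widehat F+\mathrm O(\eta_c^2H^4)$. Since $n\eta_c=H^{-6}$, induction shows that the iterates of a block stay within $CH^{-4}$ of $\theta$.

Next consider the martingale differences $\widehat F-F$ in a block, stopped if the state moves farther than $1/2$ from $\theta$. Their average has second moment at most $CH^4/n$. By Chebyshev's inequality and a union bound, all these averages have norm at most $H^{-2}$, except with probability $CH^{-2}$.

**The flow.** Interpolate linearly between the block endpoints, giving each block duration $n\eta_c$. On the two events above, (3) shows that the velocity differs from $F(\theta_\tau)$ by at most $CH^{-2}\le1/\beta$. So this path is an approximate flow.

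By hypothesis, $P_{\theta_\tau}(K_*)\ge p$ at some time. Every iterate in the corresponding block then gives $K_*$ probability at least $p-CH^{-4}\ge p/2$. By (F3), such a block passes without success with probability at most $\mathrm e^{-np/2}$. The three failure probabilities sum to less than $1/10$. ∎

## B Deferred Proofs

### B.1 Contracting Weights (Proof of Theorem 1)

Set $p=1/(\lambda\beta)$, $\kappa=M/\beta=\sqrt{L/\beta}$ and $N=\lceil24L/(|\chi|\eta_c)\rceil$. By (1), $\varepsilon_p\le2/\beta$. With $t$ as in Lemma 6, the hypotheses give $\kappa t^2\le72c|\chi|$ and $\eta_md\le c\kappa$.

We follow the $2d$ reference points $x_*\pm re_j\in K_*$. For each, with standardized coordinates $y$, define
$$\Psi=\frac{|y|^2}{2\beta}+2\log\det\Sigma .$$
If all of them have $|y|\le\beta$, then $(\Sigma^{-1})_{jj}\le(\beta/r)^2$ for every $j$. Hadamard's inequality then gives
$$\log\det\Sigma\ge-L. \tag{4}$$

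**One generation.** Call a generation *regular* if $\lambda^{-1}\sum_i|z_i|^2\le1/(4\eta_c)$. In that case, $A=\eta_c\widehat G$ has operator norm at most $1/2$, and $\eta_m|\widehat b|\le M$. Both $(\mathrm I+A)^{-1}$ and $\mathrm e^{-A}$ are at most $\mathrm I-A+2A^2$. Both updates increase $\log\det\Sigma$ by at most $\operatorname{tr}A$. Expanding the square gives $\Psi^+-\Psi\le\eta_cX$, where
$$X=-\langle\widehat b,y\rangle+2\operatorname{tr}\widehat G-\frac{y^\top\widehat Gy}{2\beta}+C\eta_m\Big(|\widehat b|^2+\frac{|\widehat Gy|^2}{\beta^2}\Big).$$

Suppose $|y|\le4M$. Bounding each $|w_i|$ by $1/\lambda$ and applying Jensen's inequality gives $\mathbb EX^2\le CM^2$. It also shows that the last term of $X$ has mean at most $C\eta_md$.

If moreover $P_\theta(K_*)<p$, Lemma 6 gives
$$\mathbb EX\le-D(y)+\operatorname{tr}G+2\kappa t\big(D(y)+|\operatorname{tr}G|+t\big)+C\kappa+C\eta_md\le\chi/4 .$$
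The last step uses $D(y)\ge0$ and $\operatorname{tr}G\le3\chi/4$, and takes $c$ small.

**The whole run.** Stop after the first success, after the first irregular generation, or when a reference point first has $|y|>4M$. For small $c$, the following events hold together with probability at least $9/10$.

1. The first $N$ generations are regular. By a fourth-moment bound, this fails with probability at most $CN(\eta_cd)^4\le Cc$.
2. All $2d$ stopped martingales $\eta_c\sum(X-\mathbb E[X\mid\text{past}])$ stay below $L/2$ up to time $N$. By Kolmogorov's inequality, this fails with probability at most $Cd\eta_c^2NM^2/L^2\le Cd\eta_m/|\chi|\le Cc$.
3. At most $11\beta$ generations with $P_\theta(K_*)\ge p$ pass without success. Each succeeds with probability at least $1/(2\beta)$, so by (F3) this fails with probability at most $\mathrm e^{-5}$.

Suppose these events hold and the run does not succeed within $N$ generations. The generations in item 3 add at most $C\beta\eta_cM\le L/2$ to the total drift. So for all $k\le N$ up to and including the stopping time,
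$$\Psi_k\le1+L+k\eta_c\chi/4 .$$
At these times, regularity gives $|y|\le5\sqrt2M\le\beta$, so (4) holds. Therefore $|y|^2\le2\beta(1+3L)<16M^2$, and the process does not stop. At $k=N$ we obtain $-2L\le1-5L$, which is false. ∎

### B.2 Confinement (Proof of Lemma 8)

Let $\zeta=ps/(100T)$. Assumption 2 gives $p\ge1/\beta$, $t\le L$, $8M\le\beta$ and $\varepsilon_p\le s/2$. By Lemma 6(a), the flow satisfies
$$\dot m=\beta\Sigma^{1/2}(b+e),\qquad\dot\Sigma=\Sigma^{1/2}(G+E)\Sigma^{1/2},\qquad |e|\le2\beta^{-2},\quad\|E\|_{\mathrm F}\le2\beta^{-1}. \tag{5}$$

We record three consequences for later use. Since $\|G+E\|_{\mathrm F}\le2$,
$$|v|_\tau\le\mathrm e^{|\tau-\tau'|}\,|v|_{\tau'}. \tag{6}$$
By Lemma 5(a),
$$\mathcal B_\tau\triangleq\{x:|x-a_\tau|_\tau\le p\}\subseteq K_\tau,\qquad|a_\tau-m_\tau|_\tau\le L. \tag{7}$$
In particular, $|x-m_\tau|_\tau\le M$ on $\mathcal B_\tau$. By Lemma 6(b),
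$$\{x':|x'-x|_\tau\le\varrho\}\subseteq K_\tau\quad\Longrightarrow\quad D_\tau(x)\ge\varrho s/2. \tag{8}$$

**Differential inequalities.** Define $\Psi_\tau(x)=|x-m_\tau|_\tau^2/(2\beta)+h_\tau$. By (5),
$$\dot\Psi_\tau(x)=-D_\tau(x)-\frac{y^\top Gy}{2\beta}-\langle e,y\rangle+\operatorname{tr}E-\frac{y^\top Ey}{2\beta}.$$
Suppose $x\in K_\tau$ and $|y|\le8M$. By Lemma 6(c), the second term is at most $C\sqrt{L/\beta}\,(LD_\tau(x)+L^2)$. The last three terms sum to at most $CL/\beta$. Assumption 2 therefore gives
$$\dot\Psi_\tau(x)\le-\tfrac12D_\tau(x)+\zeta. \tag{9}$$
If $x'$ satisfies the same conditions, Lemma 6(c) also gives
$$\Big|\frac{\mathrm d}{\mathrm d\tau}|x-x'|_\tau\Big|\le\tfrac12|(G+E)(y-y')|\le L\big(D_\tau(x)+D_\tau(x')\big)+\zeta. \tag{10}$$

**The target.** Consider the maximal initial interval on which every $x\in B(x_*,r)$ has $|x-m_\tau|_\tau\le8M$. There $\Sigma_\tau\succeq(r/\beta)^2\mathrm I$, so $h_\tau\ge-L$. By (9), $\Psi_\tau(x)\le1/(2\beta)+\zeta T\le1$. Hence $h_\tau\le1$ and $|x-m_\tau|_\tau\le2M$. By continuity, the interval is all of $[0,T]$.

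**Other points.** Let $\tau_0\in J$ be a time with $|x-m_{\tau_0}|_{\tau_0}\le M$. Let $J'\subseteq J$ be the maximal interval around $\tau_0$ on which $|x-m_\tau|_\tau\le8M$. On $J'$, we have $-L\le\Psi_\tau(x)\le32L+1$. Integrating (9) gives $\int_{J'}D_\tau(x)\,\mathrm d\tau\le70L$, and the same bound holds for $x_*$.

Now apply (10) to the pair $x,x_*$, in either direction of time. On $J'$,
$$|x-x_*|_\tau\le3M+140L^2+1\le4M .$$
So $|x-m_\tau|_\tau\le6M$ on $J'$, and continuity gives $J'=J$. ∎

### B.3 Stalls Are Frequent (Proof of Lemma 9)

Let $V(\tau)=P_{\theta_0}(K_\tau)$. The sets $K_\tau$ are closed, convex, full-dimensional and totally ordered. Hence $V(\tau)\le V(\tau')$ exactly when $K_\tau\subseteq K_{\tau'}$. The function $V$ is continuous, because
$$P_{\theta_\tau}(K_\tau\triangle K_{\tau'})=|p-P_{\theta_\tau}(K_{\tau'})|\le\mathrm{TV}(P_{\theta_\tau},P_{\theta_{\tau'}}).$$

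Let $\tau_1$ be the left endpoint of the given interval. Call a time $\tau$ in the interval a *record* if it minimizes $V$ on $[\tau_1,\tau]$. The records form a closed set. Recursively, let $\tau_{j+1}$ be the first record at or after $\tau_j+1$. This produces $\tau_1<\dots<\tau_N$. We first show that $N\le N_0$.

**Nested reference bodies.** Define
$$S_k=\operatorname{conv}\big(\mathcal B_{\tau_k}\cup\dots\cup\mathcal B_{\tau_N}\big).$$
These bodies decrease with $k$, and $S_k\subseteq K_\tau$ for all $\tau\in[\tau_1,\tau_k]$. Apply Lemma 8 to each point of $\mathcal B_{\tau_j}$ on $[\tau_1,\tau_j]$. Since $D_\tau$ is affine and norms are convex, the conclusions pass to convex hulls:
$$\int_{\tau_1}^{\tau_k}D_\tau(x)\,\mathrm d\tau\le70L,\qquad|x-m_{\tau_1}|_{\tau_1}\le8M\qquad\text{for all }x\in S_k. \tag{11}$$
The second bound gives
$$\log\frac{\operatorname{vol}S_1}{\operatorname{vol}S_N}\le d\log\frac{8M}p+\frac{h_{\tau_1}-h_{\tau_N}}2\le2L .$$
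So the indices split into at most $4L$ consecutive groups $\{i,\dots,k\}$, each with $\operatorname{vol}S_k\ge\frac12\operatorname{vol}S_i$.

**Each group is short.** Fix a group, and let $\bar x$ be the centroid of $S_k$ under the uniform distribution. Let $\ell$ be a nonzero linear functional whose range on $S_i$ has length $\alpha$.

Under the uniform distribution on $S_i$, the density of $\ell$ is at most $d/\alpha$. Indeed, $S_i$ contains the two cones joining any level section of $\ell$ to a maximizer and a minimizer of $\ell$. Under the uniform distribution on $S_k$, the density is therefore at most $2d/\alpha$. By (F1),
$$\max_{S_k}\ell-\ell(\bar x)\ge\frac{\alpha}{4d}.$$

For $i<j\le k$, the body $S_i$ contains $\mathcal B_{\tau_j}$. As $\ell$ was arbitrary, $S_k$ contains the $|\cdot|_{\tau_j}$-ball of radius $p/(2d)$ around $\bar x$. By (6) and (8),
$$D_\tau(\bar x)\ge\frac{ps}{4\mathrm ed}\qquad\text{for }\tau\in[\tau_j-1,\tau_j].$$
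These intervals have disjoint interiors and lie in $[\tau_1,\tau_k]$, where $D_\tau(\bar x)\ge0$. So (11) gives $k-i\le280\,\mathrm e\,dL/(ps)$. Summing over the groups gives $N\le N_0$.

**Finding a stall.** Let $\tau_{N+1}$ be the right endpoint of the interval. Some $j$ has $\tau_{j+1}-\tau_j\ge\Delta/N_0\ge2$. Let $\tau_0$ be the last record at or before $\tau_j+1$. There is no record in $(\tau_0,\tau_{j+1})$, so $V\ge V(\tau_0)$ on $[\tau_0,\tau_{j+1}]$. This is a stall of length at least $\Delta/N_0-1\ge\Delta/(2N_0)$. ∎

### B.4 Bounding the Flow Time (Proof of Proposition 10)

On a stall starting at $\tau_0$, Lemma 8 applies to every point of $\mathcal B_{\tau_0}$. By (7), $\Psi_{\tau_0}(a_{\tau_0})\le h_{\tau_0}+\zeta$. Integrating (9) gives, for each $\tau'$ in the stall,
$$h_{\tau'}\le h_{\tau_0}+\zeta(1+\tau'-\tau_0)-\frac12\int_{\tau_0}^{\tau'}D_\tau(a_{\tau_0})\,\mathrm d\tau. \tag{12}$$

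**Part (a).** On a stall of length $1$, inequalities (6)–(8) give $D_\tau(a_{\tau_0})\ge ps/(2\mathrm e)$. By (12), $h$ falls by at least $ps/20$ over that stall. At all times, Lemma 6(d) gives
$$\dot h=\operatorname{tr}(G+E)\le\beta^{-2}+2\sqrt d/\beta\le\zeta .$$
By Lemma 9, there are $\lfloor T/(2N_0)\rfloor$ non-overlapping stalls of length $1$. Since $h_0=0$,
$$-L\le h_T\le\zeta T-\Big\lfloor\frac T{2N_0}\Big\rfloor\frac{ps}{20}.$$
Rearranging proves (a).

**Part (b).** We show that no stall has positive length, so that Lemma 9 gives $T<2N_0$. This is a quantitative form of the quantile improvement property of IGO (Akimoto & Ollivier, 2013; Ollivier et al., 2017).

Let $U\sim\mathrm{Beta}(\mu,\lambda-\mu)$. Its mean is $q=\mu/\lambda$, and its variance is at most $1/(4\lambda)$. Hence $\mathbb P(U<p)\le\beta^{-2}$ and $\mathbb E|U-p|\le2\beta^{-4}$.

Fix $\tau_0<T$, and let $K=K^p$ at that time. Since $\gamma(K^u\setminus K)=u-p$, (F2) gives
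$$|b-b_K|+\|G-G_K\|_{\mathrm F}\le C\beta^{-2}.$$
By (5), the right derivative of $\tau\mapsto P_{\theta_\tau}(K_{\tau_0})$ at $\tau_0$ equals
$$\beta\langle b_K,b+e\rangle+\tfrac12\operatorname{tr}\big(G_K(G+E)\big)\ \ge\ \tfrac14\big(|b_K|+\|G_K\|_{\mathrm F}\big)^2-C/\beta .$$

Apply Lemma 5(a) and (b) at the centroid $a$ of $K$. This gives
$$p\,\mathcal I(p)\le D_K(a)\le L\big(|b_K|+\|G_K\|_{\mathrm F}\big).$$
Since $\mathcal I$ is concave and $p\ge q/2$, we have $s=\mathbb E\,\mathcal I(U)\le\mathcal I(q)\le2\mathcal I(p)$. So the derivative is at least $(ps/(4L))^2-C/\beta$, which is positive by Assumption 2. Just after $\tau_0$, we thus have $P_{\theta_\tau}(K_{\tau_0})>p$, which rules out $K_{\tau_0}\subseteq K_\tau$.

**Part (c).** Call an interval *$k$-rigid* if there is a subspace of codimension at most $k$ on which
$$|v|_\tau\le(1+1/d)\,|v|_{\tau'}\qquad\text{for all }\tau,\tau'\text{ in the interval}.$$
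The interval $[0,T]$ is $d$-rigid. Put $\Xi=72L^2/p$.

*Claim.* For $k\ge1$, a $k$-rigid interval of length $\Delta\ge2N_0$ contains a $\lfloor k/2\rfloor$-rigid interval of length at least $\Delta/(6d\,\Xi^5N_0)$.

To prove the claim, take the stall given by Lemma 9, and let $\tau_0$ be its start. Choose coordinates in which $\Sigma_{\tau_0}=\mathrm I$. For a unit vector $v$, apply (10) to the points $a_{\tau_0}\pm pv$. Since $D_\tau$ is affine,
$$\Big|\frac{\mathrm d}{\mathrm d\tau}|v|_\tau\Big|\le g(\tau)\triangleq\frac{LD_\tau(a_{\tau_0})+\zeta}{p}.$$
The function $g$ does not depend on $v$. By Lemma 8, its integral over the stall is at most $\Xi-1$. Split the stall into $\lceil2d\,\Xi^5\rceil$ equal pieces. On one of them, $J$, we have $\int_Jg\le\Xi^{-4}/(2d)$.

Fix $\tau'\in J$. The eigenvalues of $\Sigma_{\tau'}^{-1/2}$ have three properties:

- All are at most $\Xi$, by the bound on $\int g$.
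- At most $k$ exceed $1+1/d$, by rigidity and the min–max principle.
- Their product is $\mathrm e^{(h_{\tau_0}-h_{\tau'})/2}\ge\mathrm e^{-1}$, by (12).

If $k'$ of them are below $\Xi^{-4}$, then $\mathrm e^{-1}\le\mathrm e\,\Xi^{k-4k'}$. Since $\Xi\ge\mathrm e^2$, this gives $k'\le(k+1)/4\le k/2$.

Let $v$ be a unit vector in the span of the other eigenvectors. Then $|v|_{\tau'}\ge\Xi^{-4}$, and $|v|_\tau$ varies by at most $\Xi^{-4}/(2d)$ on $J$. So $J$ is $k'$-rigid, which proves the claim.

Finally, consider a stall inside a $0$-rigid interval. By (7) and (8), $D_\tau(a_{\tau_0})\ge ps/4$ on it, so Lemma 8 bounds its length by $280L/(ps)$. By Lemma 9, a $0$-rigid interval has length at most $560N_0L/(ps)$. Applying the claim at most $1+\log_2d$ times gives
$$T\le\frac{560N_0L}{ps}\,\big(6d\,\Xi^5N_0\big)^{1+\log_2d}.$$
Since $L\ge2d$, this proves (c). ∎

### B.5 Choice of Parameters (Proofs of Theorems 2–4)

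Let $C_1$ be a sufficiently large absolute constant. For Theorems 2 and 4, set
$$Q=\lceil C_1\lambda d\Lambda/s\rceil,\qquad p=Q^{-2}.$$
For Theorem 3, set $Q=\lceil C_1d\Lambda/s\rceil$ and $p=\mu/\lambda-\beta^{-4}$. In all cases, take
$$T=Q^j,\qquad\beta=Q^{2j+20},\qquad\eta_c=(\beta\lambda)^{-23},\qquad\eta_m=\beta\eta_c .$$
Here $j=14$ for Theorems 2 and 3. For Theorem 4, $j=14+\lceil5C\log(2d)\rceil$, with $C$ from Proposition 10(c).

We check Assumption 2.

- Since $j=\mathrm O(\log2d)$, we have $L\le Q^2$.
- We have $1/(ps)\le Q^3$. For Theorem 3, this uses $s\le\mathcal I(\mu/\lambda)\le\sqrt{\mu/\lambda}$, which gives $p\ge s^2/2$.
- Hence $\sqrt\beta=Q^{j+10}\ge C_0L^3T/(ps)$.
- For Theorems 2 and 4, the hypothesis gives $\nu\ge4j+41$. By (1), $\varepsilon_p\le2Q^{-\nu}\le\beta^{-2}$.
- For Theorem 3, the hypothesis gives $\lambda\ge\beta^{10}$. With $U\sim\mathrm{Beta}(\mu,\lambda-\mu)$, Chebyshev's inequality gives $\varepsilon_p=\mathbb P(U<p)\le\beta^{-2}$.

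In each case, $T$ exceeds the corresponding bound in Proposition 10. So no approximate flow on $[0,T]$ misses. By Lemma 7, the run succeeds with probability at least $9/10$ within $\lambda T/\eta_c\le(\beta\lambda)^{24}$ evaluations. This gives the stated bound in each theorem. ∎
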